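\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[text={6.5in,8in},centering]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{finalremarks}{Final remarks}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathsf{A}}

\begin{document}

\title{A short proof of metastability\\ for the Halpern type Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Pinto's rates of metastability for the Halpern type proximal point algorithm. The iterates are compared with a point that almost minimizes a penalized distance from the initial guess to the graph of the operator. The proof then consists of one inequality and the pigeonhole principle. It needs no variational inequality, asymptotic regularity, resolvent identity or auxiliary path of fixed points. The resulting bound never exceeds Pinto's, and the number of times it iterates the counterfunction is quadratic in the precision instead of quartic. The same proof covers step sizes that do not tend to infinity.\\

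\noindent {\em Keywords:} Proximal point algorithm; Halpern iteration; Metastability; Monotone operators; Proof mining.\\

\noindent {\it Mathematics Subject Classification 2020}: 47H05; 47H09; 47J25; 03F10.
\end{abstract}

\section{Introduction}

Consider a maximal monotone operator $\Op$ on a real Hilbert space $X$, with resolvents $J_\beta:=(Id+\beta\Op)^{-1}$ and a nonempty set of zeros $S$. The proximal point algorithm searches for an element of $S$ by applying resolvents repeatedly. It converges weakly under mild assumptions, by a theorem of Rockafellar \cite{Roc}, but an example of G\"uler \cite{Gul} shows that it need not converge in norm. One remedy, due to Kamimura and Takahashi \cite{KT} and to Xu \cite{Xu}, is to pull each iterate back towards the starting point in the manner of Halpern \cite{Hal}. Given $x_0\in X$, weights $(\alpha_n)\subset\,]0,1[$, step sizes $(\beta_n)\subset\,]0,\infty[$ and errors $(e_n)\subset X$, one puts
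\begin{equation}\label{hppa}\tag{HPPA}
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)(J_{\beta_n}(x_n)+e_n).
\end{equation}

\begin{theorem}[Xu {\cite[Theorem 5.1]{Xu}}]\label{xu}
Suppose that
\[
{\rm (C1)}\ \lim\alpha_n=0,\qquad {\rm (C2)}\ \sum\alpha_n=\infty,\qquad {\rm (C3)}\ \lim\beta_n=\infty,\qquad {\rm (C4)}\ \sum\|e_n\|<\infty.
\]
Then the sequence defined by \eqref{hppa} converges in norm to the point of $S$ nearest to $x_0$.
\end{theorem}

Using methods of proof mining \cite{Koh08}, Pinto \cite{Pin} obtained a quantitative form of this theorem. He computed an explicit rate of metastability in Tao's sense \cite{Tao}, that is, a functional $\Phi$ such that for every $k\in\N$ and every counterfunction $f:\N\to\N$,
\begin{equation}\label{goal}
\exists n\leq\Phi(k,f)\ \forall i,j\in[n,f(n)]\ \left(\|x_i-x_j\|\leq\frac1{k+1}\right).
\end{equation}
His rate depends only on numerical information about $(\alpha_n)$, $(\beta_n)$, $(\|e_n\|)$ and the distance from $x_0$ to $S$.

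Rates are now also known under other hypotheses. Kohlenbach \cite{Koh20} analyzed a theorem of Aoyama and Toyoda \cite{AT} in which the step sizes are only bounded away from zero (see also \cite{Koh22,DP}). Sipo\c{s} \cite{Sip} transferred this analysis to CAT(0) spaces, and Firmino and Leu\c{s}tean \cite{FL} generalized and simplified results of \cite{Sip}. The proofs in \cite{Koh20,Sip} combine Browder's path of approximate fixed points with a case distinction in the style of Maing\'e \cite{Mai}. Browder's path is also the basis of \cite{LP}, which treats convergent step sizes, and of the recent rates for a generalized Halpern iteration in \cite{DL}.

The purpose of this paper is to prove Pinto's theorem by a direct argument, which uses nothing about $\Op$ beyond the definition of monotonicity. In Section~\ref{prelim} we explain which parts of the original proof disappear, and we prove the inequality that replaces them (Lemma~\ref{key}). In Section~\ref{results} we deduce a rate of metastability (Theorem~\ref{main}). We then check that it is bounded by each of the two rates of \cite{Pin} (Theorem~\ref{pinto}), and we recover Theorem~\ref{xu}.

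\section{Preliminaries}\label{prelim}

Monotonicity of $\Op$ means that $\langle v-w,y-z\rangle\geq0$ whenever $v\in\Op(y)$ and $w\in\Op(z)$; see \cite{BC} for background. Throughout, $(x_n)$ is given by \eqref{hppa}, condition (C4) holds, and
\[
y_n:=J_{\beta_n}(x_n),\qquad v_n:=\frac{x_n-y_n}{\beta_n}.
\]
By the definition of the resolvent, $v_n\in\Op(y_n)$. We fix $p\in S$ and an integer $N\geq1$ with
\begin{equation}\label{N}
N\geq\max\Big\{2\|x_0-p\|,\ \|x_0-p\|+\sum_{i=0}^\infty\|e_i\|\Big\},
\end{equation}
and we write $B_N$ for the closed ball of center $p$ and radius $N$.

A function on $\N=\{0,1,\dots\}$ or on $\N^2$ is called monotone if it is nondecreasing in each variable, and $G^{(j)}$ denotes the $j$-th iterate of $G$. As in \cite{Pin}, we state \eqref{goal} for monotone $f$. The general case follows on replacing $f$ by $f^{\rm maj}(n):=\max_{m\leq n}f(m)$.

The proof in \cite{Pin} follows Xu's argument and has six steps.
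\begin{enumerate}[Step 1.]
\item Bound the iterates.
\item Choose, by a pigeonhole argument, an approximate fixed point $x$ of $J_1$ that is almost nearest to $x_0$.
\item Show that convex combinations of approximate fixed points are approximate fixed points, and deduce an approximate variational inequality for $x$.
\item Compute a rate for $\|x_n-J_1(x_n)\|\to0$, so that this inequality applies to the iterates.
\item Show, by the resolvent identity, that $x$ is an approximate fixed point of sufficiently many $J_{\beta_n}$.
\item Derive a recursive inequality for $\|x_n-x\|^2$ and sum it over a finite interval.
\end{enumerate}
We minimize a different quantity in Step~2, after which Steps~3, 4 and~5 are no longer needed.

\subsection{A substitute for the projection}

For $t\geq0$, define
\begin{equation}\label{phi}
\varphi(t):=\inf\left\{\|x_0-z\|^2+t^2\|w\|^2\ :\ z\in B_N,\ w\in\Op(z)\right\}.
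\end{equation}
The pair $(z,w)=(p,0)$ is admissible, so
\begin{equation}\label{phibound}
0\leq\varphi(t)\leq\|x_0-p\|^2\leq N^2/4.
\end{equation}
No other property of $\varphi$ will be used.

The definition is suggested by the algorithm itself. When $\|x_{n+1}-z\|^2$ is expanded, two negative terms appear, each with a factor $1-\alpha_n$. The convex combination contributes $-\alpha_n\|x_0-y_n\|^2$, and the resolvent contributes $-\beta_n^2\|v_n\|^2$. Their sum is $-\alpha_n$ times the expression in \eqref{phi}, evaluated at $(y_n,v_n)$ with $t^2=\beta_n^2/\alpha_n$. Thus $\varphi$ controls this sum without any information about the asymptotic behavior of the iterates.

Each of the two terms has been used before. The first is kept in Saejung's treatment of the Halpern iteration in CAT(0) spaces \cite{Sae} and in its analysis by Kohlenbach and Leu\c{s}tean \cite{KL}, where it is estimated through Browder's path. The second expresses firm nonexpansiveness, and serves in \cite{Sip}, for example, to prove asymptotic regularity. To our knowledge, the new step is to add them and minimize the sum over the graph of $\Op$. The remaining ingredients are known. Our pigeonhole argument is the one behind the finite convergence principle \cite{Tao} and the approximate projections of \cite{Koh11,FLP,Pin}. Our final summation is the argument of Xu's lemma \cite[Lemma 2.5]{Xu}, carried out on a finite interval as in \cite{KL,Pin}.

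\subsection{Lemmas}

Let $w\in\Op(z)$. Since $x_n-z=(y_n-z)+\beta_nv_n$, we have
\[
\|x_n-z\|^2=\|y_n-z\|^2+\beta_n^2\|v_n\|^2+2\beta_n\langle v_n,y_n-z\rangle .
\]
Monotonicity gives $\langle v_n,y_n-z\rangle\geq\langle w,y_n-z\rangle\geq-\|w\|\,\|y_n-z\|$. Hence
\begin{equation}\label{mono}
\|y_n-z\|^2\leq\|x_n-z\|^2-\beta_n^2\|v_n\|^2+2\beta_n\|w\|\,\|y_n-z\|.
\end{equation}
The first consequence is the standard bound on the iterates.

\begin{lemma}\label{bounded}
All the points $x_n$ and $y_n$ lie in $B_N$.
\end{lemma}

\begin{proof}
With $(z,w)=(p,0)$, inequality \eqref{mono} gives $\|y_n-p\|\leq\|x_n-p\|$. Therefore
\[
\|x_{n+1}-p\|\leq\max\{\|x_0-p\|,\|x_n-p\|\}+\|e_n\|,
\]
and by induction $\|x_n-p\|\leq\|x_0-p\|+\sum_{i<n}\|e_i\|\leq N$.
\end{proof}

\begin{lemma}\label{key}
Let $z\in B_N$, $w\in\Op(z)$ and $t\geq0$. If $t^2\alpha_n\leq\beta_n^2$, then
\[
\|x_{n+1}-z\|^2\leq(1-\alpha_n)\|x_n-z\|^2+\alpha_n\left(\|x_0-z\|^2-(1-\alpha_n)\varphi(t)\right)+4N\left(\beta_n\|w\|+\|e_n\|\right).
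\]
\end{lemma}

\begin{proof}
Put $\bar x:=\alpha_nx_0+(1-\alpha_n)y_n\in B_N$. We expand the square and then apply \eqref{mono}, using $\beta_n^2\geq t^2\alpha_n$ and $\|y_n-z\|\leq2N$:
\begin{align*}
\|\bar x-z\|^2&=\alpha_n\|x_0-z\|^2+(1-\alpha_n)\|y_n-z\|^2-\alpha_n(1-\alpha_n)\|x_0-y_n\|^2\\
&\leq\alpha_n\|x_0-z\|^2+(1-\alpha_n)\|x_n-z\|^2+4N\beta_n\|w\|\\
&\qquad-\alpha_n(1-\alpha_n)\left[\,\|x_0-y_n\|^2+t^2\|v_n\|^2\,\right].
\end{align*}
The square bracket is at least $\varphi(t)$, because $y_n\in B_N$ and $v_n\in\Op(y_n)$. Finally, the numbers $\|x_{n+1}-z\|$ and $\|\bar x-z\|$ lie in $[0,2N]$ and differ by at most $\|e_n\|$, so their squares differ by at most $4N\|e_n\|$.
\end{proof}

\section{Main results}\label{results}

We collect the information on the parameters into three functions, so that one statement covers both versions of Pinto's theorem.

\begin{theorem}\label{main}
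Let $k\in\N$ and $K:=64N^2(k+1)^2$. Suppose that ${\rm b},c,\sigma:\N\to\N$ are monotone functions such that
\begin{enumerate}
\item[\rm(H1)] $\beta_i\leq{\rm b}(i)$ for all $i$;
\item[\rm(H2)] $\alpha_i\leq1/t$, \ $t^2\alpha_i\leq\beta_i^2$ \ and \ $\sum_{j\geq i}\|e_j\|\leq1/t$, \ for all integers $t\geq1$ and $i\geq c(t)$;
\item[\rm(H3)] $\sigma(m)>m$ \ and \ $\prod_{i=m}^{\sigma(m)-1}(1-\alpha_i)\leq1/K$, \ for all $m$.
\end{enumerate}
Given a monotone $f:\N\to\N$, put $F:=f\circ\sigma\circ c$ and $G(t):=K\,(F(t)+1)\,{\rm b}(F(t))$. Then \eqref{goal} holds with
\[
\Phi(k,f):=\sigma\big(c\big(G^{(K)}(0)\big)\big).
\]
\end{theorem}

\begin{proof}
Write $\eta:=N^2/K$ and $t_j:=G^{(j)}(0)$. The function $G$ is monotone, and $G\geq K$ since (H1) forces ${\rm b}\geq1$. Hence $K\leq t_1\leq t_2\leq\cdots$. By \eqref{phibound}, the $K$ differences $\varphi(t_{j+1})-\varphi(t_j)$, $1\leq j\leq K$, have sum less than $N^2=K\eta$. So some $t\in\{t_1,\dots,t_K\}$ satisfies $\varphi(G(t))<\varphi(t)+\eta$. By the definition of $\varphi(G(t))$, there are $z\in B_N$ and $w\in\Op(z)$ with
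\begin{equation}\label{choice}
\|x_0-z\|^2+G(t)^2\|w\|^2\leq\varphi(t)+\eta .
\end{equation}
The right-hand side is at most $N^2$, so $\|w\|\leq N/G(t)$.

Let $i\geq c(t)$. Then $\alpha_i\leq1/K$, and \eqref{choice} gives
\[
\|x_0-z\|^2-(1-\alpha_i)\varphi(t)\leq\eta+\alpha_i\varphi(t)\leq2\eta .
\]
By (H2), Lemma~\ref{key} applies. In terms of $s_i:=\|x_i-z\|^2-2\eta\leq4N^2$, it yields
\[
s_{i+1}\leq(1-\alpha_i)s_i+4N\left(\beta_i\|w\|+\|e_i\|\right).
\]
Put $n:=\sigma(c(t))$, so that $c(t)<n\leq\Phi(k,f)$ and $f(n)=F(t)$. For $m\in[n,f(n)]$, we iterate the last inequality from $i=c(t)$ to $i=m-1$. Estimating the three resulting terms by (H3), (H1) and (H2) respectively, we obtain
\begin{align*}
s_m&\leq4N^2\prod_{i=c(t)}^{m-1}(1-\alpha_i)+4N\|w\|\sum_{i=c(t)}^{m-1}\beta_i+4N\sum_{i=c(t)}^{m-1}\|e_i\|\\
&\leq\frac{4N^2}{K}+\frac{4N^2F(t)\,{\rm b}(F(t))}{G(t)}+\frac{4N}{K}\ \leq\ 12\eta .
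\end{align*}
Thus
\begin{equation}\label{close}
\forall m\in[n,f(n)]\ \left(\|x_m-z\|\leq\sqrt{14\eta}<\frac1{2(k+1)}\right),
\end{equation}
and \eqref{goal} follows from the triangle inequality.
\end{proof}

This completes the proof of metastability. To obtain the theorems of \cite{Pin} with their original bounds, it remains to compare formulas. The hypotheses there concern monotone, $\N$-valued functions which satisfy, for all $l,m\in\N$:
\begin{enumerate}
\item[(Q1)] $\alpha_i\leq\frac1{l+1}$ for $i\geq{\rm a}(l)$;
\item[(Q2)] $\sum_{i=0}^{{\rm A}(l)}\alpha_i\geq l$;
\item[(Q2$'$)] $\prod_{i=m}^{{\rm A}'(m,l)}(1-\alpha_i)\leq\frac1{l+1}$;
\item[(Q3)] $\beta_i\geq l$ for $i\geq{\rm B}(l)$;
\item[(Q3$'$)] $\beta_m\leq{\rm b}(m)$;
\item[(Q4)] $\sum_{i>{\rm E}(l)}\|e_i\|\leq\frac1{l+1}$.
\end{enumerate}
In the next statement, the nested definitions of \cite{Pin} are written out in full.

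\begin{theorem}[Pinto {\cite[Section 3]{Pin}}]\label{pinto}
Assume {\rm(Q1)}, {\rm(Q3)}, {\rm(Q3$'$)}, {\rm(Q4)}, and either {\rm(Q2)} or {\rm(Q2$'$)}. Let $\mathcal D,\mathcal E\in\N$ satisfy $\mathcal D\geq\|x_0-p\|$ and $\mathcal E\geq1+\sum_{i=0}^{{\rm E}(0)}\|e_i\|$, and let $N:=\max\{2\mathcal D,\mathcal D+\mathcal E\}$. Given $k\in\N$ and a monotone $f:\N\to\N$, put $K:=64N^2(k+1)^2$ and
\begin{align*}
\sigma(m)&:={\rm A}(m+\lceil\ln K\rceil)+1\ \text{ under {\rm(Q2)}},\qquad \sigma(m):={\rm A}'(m,K-1)+1\ \text{ under {\rm(Q2$'$)}},\\
\chi(m)&:=1+\max\big\{{\rm a}\big(8(2\mathcal D+\mathcal E)(m+1)-1\big),\ {\rm E}(8m+7)+1,\ {\rm B}\big(8(\mathcal D+\mathcal E)(m+1)-1\big)\big\},\\
g(m)&:=\max\big\{m,\ {\rm E}\big(16(1+4N)(k+1)^2-1\big)+1\big\},\\
h(m)&:=(1+4N)\big(16(k+1)^2\big(f(\sigma(g(m)))+1\big)+1\big)-1,\\
\nu(m)&:=\max\{2,{\rm b}(h(m))\}\,(h(m)+1)-1,\\
q(m)&:=24N(m+1)^2,\qquad W(m):=\max\{\nu(\chi(q(m))),\ q(m)\}.
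\end{align*}
Then \eqref{goal} holds with the bound
\[
\Phi^*(k,f):=(\sigma\circ g\circ\chi\circ q)\big(W^{(K^2)}(0)\big).
\]
\end{theorem}

The two choices of $\sigma$ give the functionals called $\Phi_1$ and $\Phi_2$ in \cite{Pin}.

\begin{proof}
By (Q4), $\sum\|e_i\|\leq\mathcal E$, so $N$ satisfies \eqref{N}. Condition (H1) is (Q3$'$), and (H2) holds for
\[
c(t):=\max\{{\rm a}(t),\,{\rm B}(t),\,{\rm E}(t)+1\},
\]
because $\beta_i\geq t$ implies $\beta_i^2\geq t^2\alpha_i$. Under (Q2$'$), condition (H3) is immediate, since a product that is at most $1/K$ is not empty. Under (Q2) we have $\sum_{i<\sigma(m)}\alpha_i\geq m+\ln K$. As $\alpha_i<1$, this gives $\sigma(m)>m$ and $\sum_{i=m}^{\sigma(m)-1}\alpha_i\geq\ln K$, and (H3) follows from $1-\alpha\leq e^{-\alpha}$. So Theorem~\ref{main} applies, and it suffices to show that $\Phi(k,f)\leq\Phi^*(k,f)$.

All the functions involved are monotone, and $c\leq\chi\leq g\circ\chi$. Let $m\in\N$ and $t:=q(m)$. Then $h(\chi(t))+1\geq(K/N)(F(t)+1)$, and in particular $h(\chi(t))\geq F(t)$. It follows that
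\[
G(q(m))=K(F(t)+1)\,{\rm b}(F(t))\leq N\big(\nu(\chi(t))+1\big)\leq N(W(m)+1)\leq q(W(m)).
\]
By induction, $G^{(j)}(0)\leq q(W^{(j)}(0))$ for all $j$. Hence $G^{(K)}(0)\leq G^{(K^2)}(0)\leq q(W^{(K^2)}(0))$, and the claim follows from $\sigma\circ c\leq\sigma\circ g\circ\chi$.
\end{proof}

The point $z$ chosen in \eqref{choice} also identifies the limit. The following statement contains Theorem~\ref{xu}.

\begin{corollary}\label{conv}
Assume {\rm(C1)}, {\rm(C2)}, {\rm(C4)} and $\alpha_n/\beta_n^2\to0$. Then $(x_n)$ converges in norm to the point of $S$ nearest to $x_0$.
\end{corollary}

\begin{proof}
For every $k$, the assumptions provide monotone functions satisfying (H1)--(H3), and we may take $c(t)\geq t$. If $(x_n)$ were not Cauchy, there would be a $k$ and a monotone $f$ such that every interval $[n,f(n)]$ contains indices $i,j$ with $\|x_i-x_j\|>\frac1{k+1}$. This contradicts Theorem~\ref{main}, so $(x_n)$ has a limit $x$.

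For each $k$, let $n_k$, $z_k$ and $w_k\in\Op(z_k)$ be given by the proof of Theorem~\ref{main}, with $f$ the identity. Then $n_k\geq K>k$, and \eqref{phibound}, \eqref{choice} and \eqref{close} show that
\[
\|x_{n_k}-z_k\|\to0,\qquad w_k\to0,\qquad\limsup_k\|x_0-z_k\|\leq\|x_0-p\|.
\]
Hence $z_k\to x$ and $\|x_0-x\|\leq\|x_0-p\|$. Whenever $v\in\Op(y)$, we have $\langle v,y-x\rangle=\lim_k\langle v-w_k,y-z_k\rangle\geq0$, so $0\in\Op(x)$ by maximality. Since $p\in S$ was arbitrary, $x$ is the point of the convex set $S$ nearest to $x_0$.
\end{proof}

\begin{finalremarks}\hfill
\begin{enumerate}
\item The bound $\Phi$ involves $K$ iterations, against $K^2$ for $\Phi^*$. The square in \cite{Pin} comes from Step~3, where near-minimality up to order $\varepsilon^2$ is needed to obtain the variational inequality up to $\varepsilon$. Lemma~\ref{key} uses near-minimality directly.
\item Condition (C3) serves only to ensure that $t^2\alpha_i\leq\beta_i^2$ for large $i$. If instead $\beta_i\geq1/L$ for all $i$, where $L\geq1$ is an integer, then Theorem~\ref{main} applies with $c(t):=\max\{{\rm a}(L^2t^2),{\rm E}(t)+1\}$. For monotone operators on Hilbert spaces, the same proof therefore covers the step sizes considered in \cite{AT,Koh20,Sip}. Those papers treat more general spaces, which we have not considered.
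\item Theorem~\ref{main} holds for any monotone operator with a zero on a real inner product space, provided that the iteration is defined. Apart from the existence of the resolvents, completeness and maximality were used only in Corollary~\ref{conv}.
\end{enumerate}
\end{finalremarks}

\end{document}
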